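\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\att}{\mathsf{ATT}}
\newcommand{\proj}{\mathbf P}
\newcommand{\sy}{\mathsf y}
\newcommand{\sfs}{\mathsf s}
\newcommand{\de}{\,\mathrm d}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\hspace{1em}\ignorespaces}

\begin{document}
\title[Long-context attention in arbitrary dimension]
{Scaling Limits of Long-Context Transformers in Arbitrary Dimension}
\author{Claude}
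\date{Autonomous unpublished manuscript}

\begin{abstract}
Bruno, Chen, Lin, Polyanskiy and Rigollet determined the limits of softmax attention over $n$ i.i.d.\ keys on $\Sph$ when $d$ is fixed. We remove this restriction. For every sequence of dimensions $d_n\ge2$, and for key densities obeying a log-Lipschitz bound, we identify the critical inverse temperature $\beta_n^*$ and approximate the ordered attention weights by one explicit Poisson functional, uniformly over all temperatures. As soon as $d_n\to\infty$, however slowly, the transition becomes sharp: the weights vanish below $\beta_n^*$ and are Poisson--Dirichlet above it. We also resolve the critical window. The tangential output has Gaussian fluctuations up to $\beta_n^*/2$, stable fluctuations from there to $\beta_n^*$, and a Gaussian mixture as its limit beyond. Finally, we find the sharp threshold at which a layer stops implementing a backward heat step. The fixed-dimensional rule $n^{2/(d+1)}$ for this threshold survives, with the factor $2d/e$, until $d^2$ reaches $4\log n/(2\log2-1)$, and is then replaced by a different one.
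\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A long-context attention head has two large parameters, the number $n$ of keys and their dimension $d$. Given a query $q\in\Sph$, keys $x_1,\dots,x_n\in\Sph$ and an inverse temperature $\beta_n>0$, it computes
\begin{equation}\label{eq:att}
A_j=\frac{e^{\beta_n\langle q,x_j\rangle}}{\sum_{l=1}^ne^{\beta_n\langle q,x_l\rangle}},
\qquad
\att(n)=\sum_{j=1}^nA_jx_j ,
\end{equation}
and then applies a value matrix. Bruno, Chen, Lin, Polyanskiy and Rigollet \cite{BCLPR} classified the limits of \eqref{eq:att} for i.i.d.\ keys, with $d$ fixed and $n\to\infty$. Every weight vanishes if $\beta_n\ll n^{2/(d-1)}$, and one key takes all the mass if $\beta_n\gg n^{2/(d-1)}$. In between, the ordered weights converge to a functional of a Poisson process.

Their analysis rests on the nearest keys being close to $q$, which requires $\log n\gg d$. For $d=128$ and $n=10^6$, the diverging quantity $n^{2/(d-1)}$ is only about $1.24$. This leads to the following question.
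\begin{quote}
\emph{If $d=d_n$ varies with $n$ in an arbitrary way, where does attention become selective, and what are the limit laws of its weights and of its output?}
\end{quote}

\head{Our contributions.}
Let $s_*$ be the level that the scores $\langle q,x_j\rangle$ exceed once on average. The answer is organized by the number
\[
\beta_n^*=\frac{(d-1)s_*}{1-s_*^2}.
\]
\begin{itemize}
\item[\textbf{(C1)}] \emph{One law for all dimensions and temperatures.}
The ordered weights are close to an explicit Poisson functional that depends only on $d$ and $\beta_n/\beta_n^*$ (Theorem~\ref{thm:main}). No relation among $n$, $d$ and $\beta_n$ is assumed. The trichotomy of \cite{BCLPR} is the case of constant $d$. For $d\ge\log n$, the Lipschitz bound that we impose on the log-density has the optimal order.
\item[\textbf{(C2)}] \emph{A sharp transition and its window.}
If $d_n\to\infty$, the largest weight vanishes exactly when $\limsup\beta_n/\beta_n^*\le1$. We determine the weights below the threshold, above it, and in the critical window, whose relative width is $\min\{d,\log n\}^{-1/2}$.
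\item[\textbf{(C3)}] \emph{Limit laws for the output.}
If $d_n\to\infty$, the tangential fluctuations change from Gaussian to stable at $\beta_n^*/2$, and from stable to a Gaussian mixture at $\beta_n^*$. The stable phase does not exist in fixed dimension.
\item[\textbf{(C4)}] \emph{The range of the backward heat description.}
The output can approach $q$ only if $d=o(\log n)$. In that range we locate, up to a factor $1+o(1)$, the inverse temperature at which the residual update ceases to follow the gradient of the log-density.
\end{itemize}

\head{Related work.}
The closest work is \cite{BCLPR}. We take from it the model, the questions, and the use of R\'enyi's representation. The scale $\log n$ was obtained for a deterministic context in \cite{CLPR}, and the scale $\sqrt{\log n}$ for Gaussian logits in \cite{GG}. Hayase and Karakida \cite{HK} attach a critical scale to an arbitrary score vector by counting gaps. Their scale is meaningful up to constants, so it does not locate a sharp threshold or give a limit law. Yang \cite{Yang} proves sharp rates and freezing results for Gaussian tokens, again in fixed dimension.

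The sequence of Gaussian, stable and condensed phases, with thresholds in the ratio $1:2$, is known from the Random Energy Model \cite{Der,Rue,BKL}. Analogous phases occur for other sums of random exponentials \cite{BBM,Kab}, and our truncation at the $1/n$ quantile is standard in that literature. When $(\log n)/d$ is a fixed positive number, Lucibello and M\'ezard \cite{LM} compute the condensation temperature of dense associative memories from the free energy. In the same regime, Biroli and M\'ezard \cite{BM} describe the three phases of a kernel density estimator and the participation ratios of its weights. Their data lie in $\R^d$ and include anisotropic Gaussians, which our assumptions do not cover in that regime. Extreme angles between uniform points in growing dimension are studied in \cite{CFJ}.

The limiting distributions below are therefore classical. What we add is a proof that they govern spherical attention for every growth rate of $d$ and for non-uniform keys, with exact normalizations. The uniformity in (C1), the window in (C2), the vector-valued limits in (C3) and the threshold in (C4) are, to our knowledge, new for this model.

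\head{Notation.}
We put $m=d-1$ and $\alpha_n=2/m$, and often suppress the dependence on $n$. The scores are $S_i=\langle q,x_i\rangle$. They have tail $H(s)=\PP(S_1>s)$ and, where it exists, density $f$. We order them as $S_{(1)}\ge S_{(2)}\ge\cdots$ and write $A_{(i)}$ for the corresponding weights, with $A_{(i)}=0$ for $i>n$. The uniform \emph{probability} measure on $\Sph$ is $\sigma$. Under $\sigma$ the score has density $c_d(1-s^2)^{m/2-1}$, where $c_d\asymp\sqrt d$. We write $\proj_q$ for the projection onto $q^\perp$, $\nabla$ for the spherical gradient, and $\varphi,\Phi$ for the standard normal density and distribution function. Finally, $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$.

\head{Organization.}
Section~\ref{sec:setup} states the assumptions. Sections~\ref{sec:weights} and~\ref{sec:outputs} give the results on weights and on outputs. The proofs are in the appendices.

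\section{Setup}\label{sec:setup}

For each $n$ we fix a dimension $d=d_n\ge2$, a query $q\in\Sph$, and a law on $\Sph$ from which $x_1,\dots,x_n$ are drawn independently. Query and key matrices can be absorbed into $q$ and $\beta_n$, as explained in \cite[Section~2]{BCLPR}. Lipschitz constants refer to geodesic distance.

\begin{assumption}[Regularity on a cap]\label{a:cap}
There are $a_n\in[0,1)$ and $L_n\ge0$ such that, on the cap $B_n=\{x:\langle q,x\rangle\ge a_n\}$, the law of $x_1$ has a positive density $\rho_n$ with respect to $\sigma$, the function $\log\rho_n$ is $L_n$-Lipschitz, and
\begin{gather}
(1-a_n^2)^{m/2}=n^{-o(1)},\qquad \PP(x_1\in B_n)=n^{-o(1)},\label{eq:cap}\\
L_n=o\bigl(\log n+\sqrt{d\log n}\bigr).\label{eq:L}
\end{gather}
\end{assumption}

For large $n$ there is then a unique $s_*\in(a_n,1)$ with $H(s_*)=1/n$. We define
\begin{equation}\label{eq:crit}
\lambda(s)=\frac{ms}{1-s^2},\qquad \beta_n^*=\lambda(s_*),\qquad \tau_n=\frac{\beta_n}{\beta_n^*}.
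\end{equation}
The main theorem needs only Assumption~\ref{a:cap}. The finer results concern diverging dimension, since fixed dimension is treated in \cite{BCLPR}, and they use a global bound.

\begin{assumption}[Diverging dimension]\label{a:global}
We have $d_n\to\infty$. The law of $x_1$ is $\rho_n\sigma$, where $\log\rho_n$ is $L_n$-Lipschitz on all of $\Sph$. The constants $L_n$ satisfy \eqref{eq:L} and $L_n^2=o(d+\beta_n\wedge\beta_n^*)$.
\end{assumption}

\noindent\emph{Relation between the assumptions.}
Assumption~\ref{a:cap} says nothing about the keys outside $B_n$. It contains \cite[Assumption~1]{BCLPR}: for fixed $d$ and a fixed $C^2$ density that is positive at $q$, take a small fixed cap. A global Lipschitz bound satisfying \eqref{eq:L} implies Assumption~\ref{a:cap} with $a_n=0$ (Lemma~\ref{lem:hemi}). In particular $\beta_n^*$ is defined under Assumption~\ref{a:global}.

\noindent\emph{Examples.}
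If $d_n\to\infty$, a global bound $L_n=o(\sqrt d)$ gives both assumptions at every temperature. A von Mises--Fisher law with any mean direction has $L_n$ equal to its concentration parameter. A centered Gaussian vector with bounded condition number, normalized to the sphere, has $L_n=O(d)$, and so satisfies Assumption~\ref{a:cap} whenever $d=o(\log n)$.

\section{Scaling limits of attention weights}\label{sec:weights}

\subsection{A heuristic for the critical scale}
Near $s_*$, the expected number of keys with score above $s$ is roughly proportional to $(1-s^2)^{m/2}$. One therefore expects $1-S_{(i)}^2\approx(1-s_*^2)\Gamma_i^{\alpha_n}$. Linearizing at $s_*$ gives
\[
\beta_n^*(s_*-S_{(i)})\approx g_{\alpha_n}(\Gamma_i),
\qquad g_\alpha(x)\coloneqq\frac{x^\alpha-1}{\alpha},\quad g_0(x)\coloneqq\log x .
\]
This computation does not need $s_*$ to be close to $1$. When $d\to\infty$, it predicts weights proportional to $\Gamma_i^{-\tau_n}$, and these are summable exactly when $\tau_n>1$. The size of $\beta_n^*$ is as follows.

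\begin{proposition}[Critical scale]\label{prop:scale}
Under Assumption~\ref{a:cap},
\[
\beta_n^*\sim
\begin{cases}
m\,\bigl(c_d\,\rho_n(q)\,n/m\bigr)^{2/m},& d=o(\log n),\\[2pt]
m\sqrt{n^{2/m}(n^{2/m}-1)},& \log n=O(d).
\end{cases}
\]
\end{proposition}

For uniform keys and $1\ll d\ll\log n$, this gives $\beta_n^*\sim d\,n^{2/(d-1)}$. If $(\log n)/d\to\theta\in(0,\infty)$, it gives $\beta_n^*\sim\theta^{-1}\sqrt{e^{4\theta}-e^{2\theta}}\,\log n$. If $d\gg\log n$, it gives $\beta_n^*\sim\sqrt{2d\log n}$. Polynomial, logarithmic and square-root-logarithmic scales thus all occur in one model.

\subsection{A law uniform in dimension and temperature}
For $\alpha\in[0,2]$ and $\tau\in[0,\infty)$, set
\[
W_i(\alpha,\tau)=\frac{e^{-\tau g_\alpha(\Gamma_i)}}{\sum_{j\ge1}e^{-\tau g_\alpha(\Gamma_j)}},
\]
with the value $0$ if the series diverges. Set also $W(\alpha,\infty)=(1,0,0,\dots)$. We write $A_{(i)}(\beta)$ for the ordered weights at inverse temperature $\beta$.

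\begin{theorem}[Uniform approximation]\label{thm:main}
Let $d_n\ge2$ be any sequence and let Assumption~\ref{a:cap} hold. The ordered scores can be realized, for all $n$, on the probability space of $(\Gamma_i)$ in such a way that
\[
\lim_{n\to\infty}\ \sup_{\beta>0}\ \sup_{i\ge1}\
\bigl|A_{(i)}(\beta)-W_i(\alpha_n,\beta/\beta_n^*)\bigr|=0
\qquad\text{almost surely.}
\]
For each $\epsilon>0$, the supremum over $i$ may be replaced by the sum over $i$ if $\beta$ is restricted to $\beta\ge(1+\epsilon)\beta_n^*$.
\end{theorem}

Suppose that $d$ and $\rho$ are fixed, and let $C(q)=2^{m/2}c_d\rho(q)/m$ be the local intensity of \cite{BCLPR}. Then $\beta_n^*\sim(C(q)n)^\alpha/\alpha$. For $\beta_n\sim\gamma n^\alpha$, the theorem gives limiting weights proportional to $\exp\{-\gamma(\Gamma_i/C(q))^\alpha\}$, which is \cite[Theorem~3.2]{BCLPR}. The cases $\tau_n\to\infty$ and $\tau_n\to0$ give their Theorem~3.1 and the first assertion of their Theorem~3.3.

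In high dimension, the $o(\cdot)$ in \eqref{eq:L} cannot be replaced by a small constant, whatever normalization of the temperature is used.

\begin{proposition}[Optimality of the Lipschitz bound]\label{prop:sharp}
Let $d_n\ge\log n$ and $c>0$. There are densities $\rho_n$ with values in $[1/2,2]$ and with $\log\rho_n$ being $c\sqrt{d\log n}$-Lipschitz, and there are inverse temperatures $\beta_n$, with the following property. Along a subsequence, $(A_{(i)})_{i\ge1}$ converges in law in $\ell^1$, and the limit is not the law of $W(\alpha,\tau)$ for any $(\alpha,\tau)\in[0,2]\times[0,\infty]$.
\end{proposition}

\subsection{Supercritical and condensed regimes}
In fixed dimension, every positive multiple of $\beta_n^*$ is selective. This fails once the dimension diverges. Recall that, for $\tau>1$, the Poisson--Dirichlet law $\mathrm{PD}(1/\tau,0)$ is the law of $W(0,\tau)=(\Gamma_i^{-\tau}/\sum_j\Gamma_j^{-\tau})_{i\ge1}$; see \cite{PY}.

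\begin{corollary}[Sharp transition]\label{cor:PD}
Let Assumption~\ref{a:cap} hold, with $d_n\to\infty$ and $\tau_n\to\tau\in[0,\infty]$.
\begin{enumerate}
\item If $\tau=\infty$, then $A_{(1)}\to1$ in probability.
\item If $1<\tau<\infty$, then $(A_{(i)})_{i\ge1}\Rightarrow\mathrm{PD}(1/\tau,0)$ in $\ell^1$.
\item If $\tau\le1$, then $A_{(1)}\to0$ in probability.
\end{enumerate}
\end{corollary}

Proposition~\ref{prop:scale} is proved in Appendix~\ref{app:prelim}, and the other three statements in Appendix~\ref{app:main}.

\subsection{Critical window}
The width of the transition is governed by
\[
\ell_n\coloneqq\frac{ms_*^2}{1+s_*^2}.
\]
By \eqref{eq:ystar} below, $s_*^2\sim1-n^{-2/m}$, so that $\ell_n\asymp\min\{d,\log n\}$. More precisely, $\ell_n\sim d/2$ if $1\ll d\ll\log n$, and $\ell_n\sim2\log n$ if $d\gg\log n$.

\begin{theorem}[Critical window]\label{thm:window}
Under Assumption~\ref{a:global}, suppose that $\sqrt{\ell_n}(\tau_n-1)\to x\in\R$. Then, for each fixed $k$,
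\[
\sqrt{\ell_n}\,(A_{(1)},\dots,A_{(k)})\Rightarrow
\frac{\varphi(x)}{\Phi(-x)}\Bigl(\frac1{\Gamma_1},\dots,\frac1{\Gamma_k}\Bigr).
\]
\end{theorem}

\subsection{Subcritical regime}
For $b\ge0$, let $s_b\in[0,1)$ solve $\lambda(s_b)=b$, and put
\begin{equation}\label{eq:sb}
v_b=\frac{1-s_b^2}{m}=\frac2{m+\sqrt{m^2+4b^2}},\qquad
\omega_b=\lambda'(s_b)^{-1/2}=\frac{1-s_b^2}{\sqrt{m(1+s_b^2)}}.
\end{equation}
Then $s_b=bv_b$ and $v_b\asymp(m+b)^{-1}$. At $b=\beta_n^*$ we have $s_b=s_*$, and we write $v_*$ and $\omega_*$. The partition function will be normalized by the truncated mean
\[
M_n(b)=n\,\E\bigl[e^{b(S_1-s_*)};\,S_1\le s_*\bigr].
\]

\begin{theorem}[Subcritical regime]\label{thm:sub}
Under Assumption~\ref{a:global}, suppose that $\tau_n\to\tau\in[0,1)$, and write $\beta=\beta_n$. Then
\[
M_n(\beta)\sim\sqrt{2\pi}\,n\,\omega_\beta f(s_\beta)e^{\beta(s_\beta-s_*)}\to\infty,
\]
and $M_n(\beta)(A_{(i)})_{i\le k}\Rightarrow(\Gamma_i^{-\tau})_{i\le k}$ for each fixed $k$. For $x\in\R$ and $k_n(x)=\lceil nH(s_\beta-x\omega_\beta)\rceil$,
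\[
\sum_{i\le k_n(x)}A_{(i)}\to\Phi(x)\qquad\text{in probability.}
\]
If $\beta/\sqrt d\to\infty$, then $\beta\omega_\beta\to\infty$ and $k_n(x)\sim k_n(0)\exp(x\beta\omega_\beta-x^2/2)$.
\end{theorem}

Thus, for $\beta\gg\sqrt d$, the logarithm of the rank of an attended key is asymptotically normal on the diverging scale $\beta\omega_\beta$. In fixed dimension the mass lies on ranks of a single order of magnitude \cite[Theorem~3.3]{BCLPR}. Theorems~\ref{thm:window} and~\ref{thm:sub} are proved in Appendix~\ref{app:sub}.

\section{Scaling limits of attention outputs}\label{sec:outputs}

In fixed dimension the output tends to $q$ whenever $\beta_n\to\infty$. In general, its component along $q$ grows with $\beta_n$ and saturates at $\beta_n^*$.

\begin{proposition}[Alignment]\label{prop:align}
Under Assumption~\ref{a:global}, with $b=\beta_n\wedge\beta_n^*$,
\[
\langle q,\att(n)\rangle=s_b+O_\PP(\omega_b).
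\]
Consequently, $\|\att(n)-q\|\to0$ in probability if and only if $\beta_n/d\to\infty$ and $d=o(\log n)$.
\end{proposition}

We now study the tangential part $\mathcal T_n=\proj_q\att(n)$. Its dimension diverges, so we observe it through deterministic value matrices $V_n\in\R^{k\times d}$, where $k$ is fixed and $V_n\proj_qV_n^\top\to\Sigma$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ $\mathcal N(0,\Sigma)$ vectors, independent of $(\Gamma_i)$. All results of this section are proved in Appendix~\ref{app:out}.

\subsection{Outputs above the threshold}

\begin{theorem}[Supercritical and condensed output]\label{thm:outhigh}
Under Assumption~\ref{a:global}, if $\tau_n\to\tau\in(1,\infty]$, then
\[
v_*^{-1/2}\,V_n\mathcal T_n\Rightarrow\sum_{i\ge1}W_i(0,\tau)\,\xi_i .
\]
\end{theorem}

The limit is $\mathcal N(0,\Sigma)$ when $\tau=\infty$. Otherwise it is a Gaussian mixture with the random covariance $\sum_iW_i(0,\tau)^2\,\Sigma$.

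\subsection{Subcritical averaging}
Below the threshold we center at the drift
\[
\mathcal D_n=\frac{\E[e^{\beta_nS_1}\proj_qx_1;\,S_1\le s_*]}{\E[e^{\beta_nS_1};\,S_1\le s_*]}.
\]

\begin{theorem}[Subcritical output]\label{thm:outlow}
Under Assumption~\ref{a:global}, suppose that $\tau_n\to\tau\in[0,1]$.
\begin{enumerate}
\item \textbf{Gaussian phase.} If $\tau\le1/2$, then
\[
\frac{M_n(\beta_n)}{\sqrt{v_{2\beta_n}M_n(2\beta_n)}}\,V_n(\mathcal T_n-\mathcal D_n)\Rightarrow\mathcal N(0,\Sigma).
\]
\item \textbf{Stable phase.} If $1/2<\tau\le1$, then
\[
\frac{M_n(\beta_n)}{\sqrt{v_*}}\,V_n(\mathcal T_n-\mathcal D_n)\Rightarrow\sum_{i\ge1}\Gamma_i^{-\tau}\xi_i .
\]
\end{enumerate}
If $\tau<1$, then $\mathcal D_n$ may be replaced by the infinite-context value $\E[e^{\beta_nS_1}\proj_qx_1]/\E[e^{\beta_nS_1}]$.
\end{theorem}

The series in (2) is a symmetric stable vector of index $1/\tau$ \cite[Section~1.4]{ST}. In this phase the top keys carry a vanishing share of the mass, yet they produce the leading fluctuation. Both boundary points, $\tau=1/2$ and $\tau=1$, are covered at any rate of approach.

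\subsection{Residual dynamics}
Take the identity value matrix, fix $\gamma>0$, and consider the normalized update
\[
q'=\frac{q+\gamma(\att(n)-q)}{\|q+\gamma(\att(n)-q)\|}.
\]
For fixed $d$ and $1\ll\beta_n\ll n^{2/(d+1)}$, it is shown in \cite[Proposition~4.4]{BCLPR} that $\beta_n(q'-q)\to\gamma\nabla\log\rho(q)$. This is one Euler step of the flow associated with the backward heat equation. By Proposition~\ref{prop:align}, attention remains a local operation in diverging dimension exactly when $d=o(\log n)$ and $\beta_n\gg d$, so we work in that range. Define
\[
\mathcal I(\tau)=
\begin{cases}
\frac12\log\frac2{e\tau},&0<\tau\le\frac12,\\[2pt]
\tau-1-\log\tau,&\frac12\le\tau\le1.
\end{cases}
\]
This function decreases continuously from $\infty$ to $0$. Hence there is a unique $\tau_n^{\rm h}\in(0,1)$ with
\begin{equation}\label{eq:tauh}
m\,\mathcal I(\tau_n^{\rm h})-\log\tau_n^{\rm h}=\frac2m\log n .
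\end{equation}
We put $\beta_n^{\rm h}=\tau_n^{\rm h}\beta_n^*$.

\begin{theorem}[Backward heat threshold]\label{thm:heat}
Suppose that $d\to\infty$, $d=o(\log n)$ and $\beta_n/d\to\infty$. Let $\log\rho_n$ be $C^2$ on $\Sph$, with the norm of its gradient and the operator norm of its Hessian bounded uniformly in $n$. Then, in probability,
\[
\bigl\|\beta_n(q'-q)-\gamma\nabla\log\rho_n(q)\bigr\|\to
\begin{cases}
0,&\limsup\beta_n/\beta_n^{\rm h}<1,\\
\infty,&\liminf\beta_n/\beta_n^{\rm h}>1.
\end{cases}
\]
Suppose also that $d^2/\log n\to c\in[0,\infty]$, and let $c_0=4/(2\log2-1)$.
\begin{enumerate}
\item If $c<c_0$, then $\beta_n^{\rm h}\sim(2/e)\,d\,n^{2/(d+1)}$.
\item If $c\ge c_0$, then $\beta_n^{\rm h}\sim\tau_c\,d\,n^{2/(d-1)}$, where $\tau_c\in[1/2,1]$ solves $\tau_c-1-\log\tau_c=2/c$.
\end{enumerate}
\end{theorem}

At $c=c_0$ the threshold passes from the Gaussian phase into the stable phase. For $\sqrt{\log n}\ll d\ll\log n$ we have $\beta_n^{\rm h}\sim\beta_n^*$. The two transitions of \cite{BCLPR} then merge, and the fluctuation-dominated regime between them disappears.

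\section{Conclusion}

The critical law found in \cite{BCLPR} approximates the ordered weights in every dimension and at every temperature, once $\beta_n$ is measured in units of $\beta_n^*$. A diverging dimension turns the critical scale into a sharp threshold and creates a stable phase for the output. Several questions remain outside this paper. We do not treat correlated keys or positional encodings, and for the component of the output along $q$ we prove only an error bound. Keys that are strongly anisotropic in dimension $d\ge\log n$ are not covered either. Proposition~\ref{prop:sharp} shows that a theory for them needs more than a Lipschitz bound.

\appendix

\section{Notation and Shared Lemmas}\label{app:prelim}

Throughout the appendices, $n$ is large, $L=L_n$, and $C$ denotes constants independent of $n$. We write $x,S$ for $x_1,S_1$ inside expectations. To prove convergence or tightness we may pass to subsequences along which $\alpha_n$ and $\tau_n$ converge.

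For $s\in[a_n,1]$, let $\bar\rho(s)$ be the average of $\rho_n$ over the latitude $\{\langle q,x\rangle=s\}$. Polar coordinates and comparison along meridians give
\begin{equation}\label{eq:f}
f(s)=c_d(1-s^2)^{m/2-1}\bar\rho(s),\qquad
\Bigl|\log\frac{\bar\rho(\cos r)}{\bar\rho(\cos r')}\Bigr|\le L|r-r'| .
\end{equation}
Under a global Lipschitz bound these relations hold on all of $(-1,1)$. We use the change of variables
\[
\sy(s)=-\frac m2\log(1-s^2),\qquad \sfs(y)=\sqrt{1-e^{-\alpha_ny}}.
\]
Then $\sy'=\lambda$ and $\lambda(\sfs(y))=me^{\alpha_ny}\sfs(y)$. Since $\sfs^2$ is increasing, concave and zero at the origin,
\begin{equation}\label{eq:sratio}
1\le\sfs(y')/\sfs(y)\le\sqrt{y'/y},\qquad 0<y\le y'.
\end{equation}
The angle $r=\arccos\sfs(y)$ has derivative $-1/\kappa(y)$, where
\begin{equation}\label{eq:kappa}
\kappa(y)=m\cot r=m\sqrt{e^{\alpha_ny}-1}\ge\sqrt{2my+2y^2}\ge y+\sqrt{my}.
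\end{equation}

The first lemma says that $\sy(S)$ has an almost exponential tail, in every dimension and from probability $n^{-o(1)}$ downwards. It is a uniform version of the von Mises condition of extreme-value theory \cite{dHF}.

\begin{lemma}[Tail asymptotics]\label{lem:tail}
Under Assumption~\ref{a:cap}, let $J(y)=-\log H(\sfs(y))$. There is $y_0=y_0(n)=o(\log n)$ such that
\[
\sup_{y\ge y_0}|J'(y)-1|\to0,\qquad J(y_0)=o(\log n).
\]
Consequently,
\begin{equation}\label{eq:ystar}
y_*\coloneqq\sy(s_*)\sim\log n,\qquad nf(s_*)\sim\beta_n^*.
\end{equation}
\end{lemma}

\begin{proof}
Take $y_0=\delta_n\log n$. By \eqref{eq:cap}, \eqref{eq:L} and \eqref{eq:kappa}, we can let $\delta_n\to0$ so slowly that $y_0\to\infty$, $y_0\ge\sy(a_n)$, and $\epsilon_n\coloneqq L/\kappa(y_0)\to0$. For $y\ge y_0$,
\[
H(\sfs(y))=\frac{c_d}m\int_y^\infty e^{-z}\frac{\bar\rho(\sfs(z))}{\sfs(z)}\de z,
\]
and therefore
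\[
\frac1{J'(y)}=\int_0^\infty e^{-u}\,\frac{\sfs(y)}{\sfs(y+u)}\,\frac{\bar\rho(\sfs(y+u))}{\bar\rho(\sfs(y))}\de u .
\]
By \eqref{eq:sratio}, the first ratio lies in $[1-u/(2y_0),1]$. By \eqref{eq:f} and the monotonicity of $\kappa$, the second lies in $[e^{-\epsilon_nu},e^{\epsilon_nu}]$. Hence
\[
\frac1{1+\epsilon_n}-\frac1{2y_0}\le\frac1{J'(y)}\le\frac1{1-\epsilon_n},
\]
which proves the first claim.

Put $s^\circ=\sfs(y_0)$ and $\Delta=\arcsin s^\circ$. The last bound gives $H(s^\circ)\ge c_d\bar\rho(s^\circ)e^{-y_0}/(2ms^\circ)$. The angle between $x$ and $q$ has density $c_d(\sin r)^{m-1}\bar\rho(\cos r)$ on the cap, so
\[
\PP(a_n\le S\le s^\circ)\le c_d\bar\rho(s^\circ)\Delta e^{L\Delta}.
\]
Now $\Delta\le\pi s^\circ/2$ and $s^\circ\le\min\{1,\sqrt{2y_0/m}\}$. Thus $L\Delta=o(\log n)$ by \eqref{eq:L}, and
\[
\frac{\PP(x\in B_n)}{H(s^\circ)}\le1+2\pi y_0e^{L\Delta+y_0}=n^{o(1)}.
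\]
With \eqref{eq:cap}, this gives $J(y_0)=o(\log n)$. Finally, \eqref{eq:ystar} follows from $J(y_*)=\log n$ and $J'(y_*)=nf(s_*)/\beta_n^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
We have $\beta_n^*=me^{\alpha_ny_*}\sqrt{1-e^{-\alpha_ny_*}}$. If $\log n=O(d)$, the claim follows from $y_*\sim\log n$. If $d=o(\log n)$, then $s_*\to1$, and the second relation in \eqref{eq:ystar} reads $e^{y_*}\sim c_d\bar\rho(s_*)n/m$. With $r_*=\arccos s_*$,
\[
|\log(\bar\rho(s_*)/\rho_n(q))|\le Lr_*\le L\tan r_*=mL/\kappa(y_*)=o(m).
\]
Raising to the power $\alpha_n=2/m$ finishes the proof.
\end{proof}

Let $Q(u)=\inf\{s:H(s)\le u\}$, and define the nondecreasing function
\[
G_n(t)=\beta_n^*\bigl(s_*-Q(e^t/n)\bigr),\qquad t<\log n.
\]

\begin{lemma}[Quantile asymptotics]\label{lem:quant}
Under Assumption~\ref{a:cap}, uniformly for $t$ in compact sets,
\begin{equation}\label{eq:local}
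G_n(t)-g_{\alpha_n}(e^t)\to0,\qquad y_*-\sy(Q(e^t/n))\to t.
\end{equation}
Moreover, with $o(1)$ terms that do not depend on $t$,
\begin{equation}\label{eq:global}
G_n(t)\ge
\begin{cases}
(1-o(1))(t+\alpha_nt^2/4),&0\le t<\log n,\\
(1+o(1))\,t,&t\le0.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $t_0=\log n-J(y_0)\sim\log n$. For $t\le t_0$ we have $Q(e^t/n)=\sfs(y)$, where $y\ge y_0$ solves $J(y)=\log n-t$. By Lemma~\ref{lem:tail}, uniformly in $t\le t_0$, we have $y_*-y=(1+o(1))t$ and
\[
G_n'(t)=\frac{\lambda(s_*)}{\lambda(\sfs(y))J'(y)}
=(1+o(1))\,e^{\alpha_n(y_*-y)}\,\frac{\sfs(y_*)}{\sfs(y)}.
\]
For bounded $t$, the last ratio tends to $1$ by \eqref{eq:sratio}. Since $\alpha_n\le2$ and $G_n(0)=0$, we obtain \eqref{eq:local}. For $t\le0$ the formula gives $G_n'\le1+o(1)$. For $0\le t\le t_0$ it gives $G_n'\ge(1-o(1))(1+\alpha_nt/2)$. Integration proves \eqref{eq:global} for $t\le t_0$. For $t_0<t<\log n$, use $G_n(t)\ge G_n(t_0)$ and $t_0\ge(1-o(1))t$.
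\end{proof}

\begin{lemma}[Mass of the hemisphere]\label{lem:hemi}
If $\log\rho_n$ is $L$-Lipschitz on $\Sph$ and \eqref{eq:L} holds, then $\PP(S\ge0)=n^{-o(1)}$.
\end{lemma}

\begin{proof}
Let $\chi=\int e^{L|\arcsin\langle q,x\rangle|}\de\sigma$. By \eqref{eq:f}, we have $1\le\bar\rho(0)\chi$. By \eqref{eq:f} and Jensen's inequality, $\PP(S\ge0)\ge\bar\rho(0)/(2\chi)\ge1/(2\chi^2)$. The standard bound $\int e^{t\langle q,x\rangle}\de\sigma\le e^{t^2/(2d)}$ gives $\chi\le\min\{e^{\pi L/2},2e^{\pi^2L^2/(8d)}\}$. Finally, \eqref{eq:L} implies $\min\{L,L^2/d\}=o(\log n)$.
\end{proof}

R\'enyi's representation \cite[Chapter~V]{Dev} states that the increasing order statistics of $n$ independent uniform variables have the law of $(\Gamma_i/\Gamma_{n+1})_{i\le n}$. From now on we therefore take $S_{(i)}=Q(\Gamma_i/\Gamma_{n+1})$, that is,
\begin{equation}\label{eq:coupling}
\beta_n^*(s_*-S_{(i)})=G_n\bigl(\log(n\Gamma_i/\Gamma_{n+1})\bigr).
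\end{equation}
When the keys themselves are needed, we draw them independently from their conditional laws given the scores, and label them in a uniformly random order.

\section{Uniform Approximation: Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:PD}]
Fix a realization with $0<\Gamma_1<\Gamma_2<\cdots$ and $\Gamma_i/i\to1$. The rest of the argument is deterministic. Consider any subsequence along which $\alpha_n\to\alpha\in[0,2]$, and any positive numbers $\tau_n\to\tau\in[0,\infty]$.

Let $E_{n,i}$ be either of two arrays. The first is \eqref{eq:coupling}, extended by $+\infty$ for $i>n$. The second is $g_{\alpha_n}(\Gamma_i)$. Both are nondecreasing in $i$, and both satisfy $E_{n,i}\to g_\alpha(\Gamma_i)$ for fixed $i$. For each $\epsilon>0$, both also satisfy
\begin{equation}\label{eq:dom}
E_{n,i}\ge(1-\epsilon)\bigl(\log i+\tfrac\alpha4\log^2i\bigr)
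\qquad\text{for }i\ge i_0(\epsilon),\ n\ge n_0(\epsilon).
\end{equation}
For the first array, these facts follow from Lemma~\ref{lem:quant}. For the second, \eqref{eq:dom} follows from $g_{\alpha_n}(e^t)\ge t+\alpha_nt^2/2$ for $t\ge0$. We claim that the decreasing sequence
\[
P_{n,i}=\frac{e^{-\tau_nE_{n,i}}}{\sum_je^{-\tau_nE_{n,j}}}
\]
converges to $W(\alpha,\tau)$ in $\ell^\infty$.

\emph{Case 1: $0<\tau<\infty$, and $\alpha>0$ or $\tau>1$.}
For small $\epsilon$, \eqref{eq:dom} gives a summable majorant of $e^{-\tau_nE_{n,i}}$. Dominated convergence yields convergence in $\ell^1$, both before and after normalization.

\emph{Case 2: $\tau=0$, or $\alpha=0$ and $\tau\le1$.}
Here $\sum_je^{-\tau g_\alpha(\Gamma_j)}=\infty$, so the denominator diverges by Fatou's lemma. The first numerator stays bounded. Hence $P_{n,1}\to0$.

\emph{Case 3: $\tau=\infty$.}
The top weight is nondecreasing in $\tau_n$. Case~1 therefore gives $\liminf P_{n,1}\ge W_1(\alpha,K)$ for every $K>1$. By dominated convergence, $W_1(\alpha,K)\to1$ as $K\to\infty$. Hence $P_{n,1}\to1$, which implies convergence in $\ell^1$.

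This proves the claim, and the case $\alpha=0$ is Corollary~\ref{cor:PD}. Suppose that the theorem failed for our realization. Then the two normalized arrays would stay a positive distance apart along some subsequence and for some $\tau_n$. By compactness we may assume that $\alpha_n$ and $\tau_n$ converge, which contradicts the claim. If $\tau_n\ge1+\epsilon$, only Cases~1 and~3 occur, and the same argument applies in $\ell^1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For $\delta>0$, let
\[
\rho_n(x)=K_n\exp\bigl\{\delta\sin\bigl(\sy(\langle q,x\rangle_+)\wedge2\log n\bigr)\bigr\},
\]
where $K_n$ normalizes. Then $e^{-2\delta}\le\rho_n\le e^{2\delta}$. Since $d\ge\log n$, the Lipschitz constant of $\log\rho_n$ is at most $\delta\kappa(2\log n)\le C\delta\sqrt{d\log n}$. Fix $\delta$ small enough to meet the required bounds.

Mark the quantities of the uniform law by a tilde, and take $\beta_n=2\tilde\beta_n^*$. We have $Q(z/n)=\tilde Q(h_n(z)/n)$, where
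\[
h_n^{-1}(t)=\int_0^t\bar\rho\bigl(\tilde Q(u/n)\bigr)\de u .
\]
Pass to a subsequence along which $K_n\to K$ and $\tilde y_*\to\phi$ modulo $2\pi$. By \eqref{eq:local} and bounded convergence, $h_n\to h$ locally uniformly, where
\[
h^{-1}(t)=K\int_0^te^{\delta\sin(\phi-\log u)}\de u .
\]
Also $h_n(z)\ge e^{-2\delta}z$. Hence the array $\tilde G_n(\log h_n(n\Gamma_i/\Gamma_{n+1}))$ tends to $\log h(\Gamma_i)$ and satisfies \eqref{eq:dom} with $\alpha=0$. As in Case~1, the ordered weights converge almost surely in $\ell^1$ to $W_i'\propto h(\Gamma_i)^{-2}$.

The function $h(z)/z$ is continuous, positive, nonconstant, and periodic in $\log z$. Since $\Gamma_i/i\to1$, the sequence $i^2W_i'$ has no limit. In contrast, $i^2W_i(\alpha,\tau)$ converges in $[0,\infty]$ almost surely for every $(\alpha,\tau)$. The laws are therefore different.
\end{proof}

\section{Critical Window and Subcritical Regime: Proofs of Theorems~\ref{thm:window} and~\ref{thm:sub}}\label{app:sub}

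From here on, $\beta=\beta_n$, $w_i=e^{\beta(S_i-s_*)}$ and $Z_n=\sum_iw_i$. We also write $w=w_1$. A change of variables gives
\begin{equation}\label{eq:Mint}
M_n(\beta)=\int_0^{\log n}e^{t-\tau_nG_n(t)}\de t .
\end{equation}

\begin{lemma}[Partition function]\label{lem:Z}
Let Assumption~\ref{a:cap} hold, with $d\to\infty$ and $\tau_n\to\tau<\infty$. Then $w_{(i)}\to\Gamma_i^{-\tau}$ almost surely for each $i$. If $\tau\le1$, then $M_n(\beta)\to\infty$ and $Z_n/M_n(\beta)\to1$ in probability. If $\tau>1$, then $M_n(\beta)\to1/(\tau-1)$ and $Z_n\to\sum_i\Gamma_i^{-\tau}$ almost surely.
\end{lemma}

\begin{proof}
The almost sure statements were proved in Appendix~\ref{app:main}. The limits of $M_n(\beta)$ follow from \eqref{eq:Mint} and Lemma~\ref{lem:quant}, by Fatou's lemma if $\tau\le1$ and by dominated convergence if $\tau>1$.

The number of keys with $S_i>s_*$ has mean $1$, and each has $w_i\le w_{(1)}$. Hence
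\begin{equation}\label{eq:top}
\sum_{S_i>s_*}w_i=O_\PP(1).
\end{equation}
The sum over the other keys has mean $M_n(\beta)$. Its variance is at most $M_n(\beta)$, because its terms are at most $1$. Chebyshev's inequality completes the proof.
\end{proof}

Let $\PP_b$ be the law of $x$ tilted by $e^{bS}$, with expectation $\E_b$.

\begin{lemma}[Tilted score]\label{lem:tilt}
Under Assumption~\ref{a:global}, let $b=b_n\ge0$ satisfy $L^2v_b\to0$. Let $p_n$ be the density of $\zeta=(S-s_b)/\omega_b$ under $\PP_b$. Then $p_n\to\varphi$ locally uniformly, and $p_n(z)\le Ce^{-|z|/2}$. Moreover, locally uniformly in $z$,
\begin{equation}\label{eq:curv}
\omega_b^2\,\lambda'(s_b+\omega_bz)\to1 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\lambda'(s)=\frac m2[(1-s)^{-2}+(1+s)^{-2}]$ and $\omega_b\le2(1-s_b)/\sqrt m$. This gives \eqref{eq:curv}. With $s=s_b+\omega_bz\in(-1,1)$, formula \eqref{eq:f} gives
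\[
\frac{p_n(z)}{p_n(0)}=e^{-\psi_n(z)}\frac{\bar\rho(s)}{\bar\rho(s_b)},\qquad
\psi_n(z)=(1-\alpha_n)\bigl(\sy(s)-\sy(s_b)\bigr)-b(s-s_b).
\]
The function $\psi_n$ is convex and vanishes at $0$. Also $|\psi_n'(0)|=\alpha_nb\omega_b\le2/\sqrt m$. By \eqref{eq:curv}, $\psi_n(z)\to z^2/2$ locally uniformly. Convexity then gives $\psi_n(z)\ge|z|$ for $|z|\ge3$ and large $n$.

For $r,r'\in[0,\pi]$, concavity of the sine gives
\[
|\cos r-\cos r'|=2\sin\frac{r+r'}2\,\sin\frac{|r-r'|}2\ge\frac{|r-r'|\sin r'}\pi .
\]
Hence $|\log(\bar\rho(s)/\bar\rho(s_b))|\le\pi L\sqrt{v_b}\,|z|=o(1)|z|$. It follows that $p_n(z)/p_n(0)$ tends to $e^{-z^2/2}$ locally uniformly and is at most $Ce^{-|z|/2}$. Integrating shows that $p_n(0)\to\varphi(0)$.
\end{proof}

Assumption~\ref{a:global} says that $L^2v_{\beta\wedge\beta_n^*}\to0$, so the lemma applies to every $b\ge\beta\wedge\beta_n^*$. By the definition of $p_n$, for any $s=s_b+\omega_bz\in(-1,1)$,
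\begin{equation}\label{eq:Mexact}
M_n(b)=\frac{n\,\omega_bf(s)e^{b(s-s_*)}}{p_n(z)}\;\PP_b(S\le s_*).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
We have $\beta_n^*\omega_*=\sqrt{\ell_n}\to\infty$. The hypothesis therefore gives $\tau_n\to1$ and $(\beta-\beta_n^*)\omega_*\to x$. By \eqref{eq:curv} at $b=\beta_n^*$, it follows that $s_\beta=s_*+(x+o(1))\omega_*$ and $\omega_\beta\sim\omega_*$. Apply \eqref{eq:Mexact} with $b=\beta$ and $s=s_*$, so that $z\to-x$. Lemma~\ref{lem:tilt} and \eqref{eq:ystar} give
\[
M_n(\beta)\sim\sqrt{\ell_n}\,\Phi(-x)/\varphi(x).
\]
Since $A_{(i)}=w_{(i)}/Z_n$, Lemma~\ref{lem:Z} with $\tau=1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
The limit of the top weights follows from Lemma~\ref{lem:Z}. Since $\tau<1$, \eqref{eq:global} gives $n\E[w;S>s_*]=\int_{-\infty}^0e^{t-\tau_nG_n(t)}\de t=O(1)$. Thus
\begin{equation}\label{eq:untrunc}
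\PP_\beta(S>s_*)=O(1/M_n(\beta))\to0 .
\end{equation}
The formula for $M_n(\beta)$ now follows from \eqref{eq:Mexact} with $z=0$.

Put $s=s_\beta-x\omega_\beta$. By Lemma~\ref{lem:tilt} and \eqref{eq:untrunc}, the sum $\sum_{s<S_i\le s_*}w_i$ has mean $(\Phi(x)+o(1))M_n(\beta)$. Its variance is at most $M_n(\beta)$. With \eqref{eq:top} and Lemma~\ref{lem:Z}, this shows that $\sum_{i\le K_n}A_{(i)}\to\Phi(x)$ in probability, where $K_n=\#\{i:S_i>s\}$.

The mean just computed is at most $nH(s)$, so $nH(s)\to\infty$. Since $K_n$ is binomial, $K_n/k_n(x)\to1$ in probability. For $k\le k'$, the ratio of $\sum_{i\le k'}A_{(i)}$ to $\sum_{i\le k}A_{(i)}$ lies in $[1,k'/k]$. We may therefore replace $K_n$ by $k_n(x)$.

Finally, $\beta\omega_\beta\asymp\sqrt m\,\beta/(m+\beta)$, which diverges if $\beta\gg\sqrt d$. In that case Lemma~\ref{lem:tilt} gives
\[
\frac{H(s)}{\E[e^{\beta(S-s_\beta)}]}=\int_{-x}^\infty e^{-\beta\omega_\beta z}p_n(z)\de z
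\sim\frac{\varphi(x)e^{x\beta\omega_\beta}}{\beta\omega_\beta}.
\]
Dividing by the same relation at $x=0$ proves the last claim.
\end{proof}

\section{Attention Outputs}\label{app:out}

Assumption~\ref{a:global} is in force throughout this appendix. For $\beta\wedge\beta_n^*\le b\le\beta_n^*$ we have $s_b\le s_*$, so Lemma~\ref{lem:tilt} gives
\begin{equation}\label{eq:half}
\PP_b(S\le s_*)\ge\tfrac12-o(1).
\end{equation}

\subsection{Alignment: proof of Proposition~\ref{prop:align}}
Suppose first that $\beta\le\beta_n^*$. By Lemma~\ref{lem:tilt} and \eqref{eq:half},
\[
\E\sum_iw_i|S_i-s_\beta|=\frac{M_n(\beta)\,\E_\beta|S-s_\beta|}{\PP_\beta(S\le s_*)}\le CM_n(\beta)\omega_\beta .
\]
Dividing by $Z_n$ and using Lemma~\ref{lem:Z} gives the estimate. Now let $\beta\ge\beta_n^*$. The mean score $\sum_iA_iS_i$ is nondecreasing in $\beta$. It thus lies between its value at $\beta_n^*$, which is $s_*+O_\PP(\omega_*)$, and $S_{(1)}=s_*+O_\PP(1/\beta_n^*)$. Since $1/\beta_n^*=\omega_*/\sqrt{\ell_n}$, the estimate follows again.

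For the last assertion, note that $\omega_b\to0$ and
\[
(1-\langle q,\att(n)\rangle)^2\le\|\att(n)-q\|^2\le2(1-\langle q,\att(n)\rangle).
\]
So the output approaches $q$ if and only if $s_\beta\to1$ and $s_*\to1$. By \eqref{eq:sb} and \eqref{eq:ystar}, these conditions mean $\beta/d\to\infty$ and $d=o(\log n)$. \qed

\subsection{Tangential moment estimates}
Let $u=u_n$ be any deterministic unit vector orthogonal to $q$. Write $x=Sq+\sqrt{1-S^2}\,\Theta$, and put
\[
X=\langle u,x\rangle=\sqrt{\nu(S)}\,N,\qquad
N=\sqrt m\,\langle u,\Theta\rangle,\qquad \nu(s)=\frac{1-s^2}m .
\]

\begin{lemma}[Angular law]\label{lem:ang}
Condition on $S=s$, and let $\eta=L\sqrt{\nu(s)}$. Then
\[
|\E N|\le2\eta,\qquad|\E N^2-1|\le\eta+\eta^2,\qquad\E N^4\le C(1+\eta^4).
\]
Along any sequence with $\eta\to0$, we have $N\Rightarrow\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
The vector $\Theta$ has a density $h$ on the unit sphere of $q^\perp$, and $\log h$ is $\sqrt m\,\eta$-Lipschitz. On this sphere, $N$ is an eigenfunction of the Laplacian with eigenvalue $-(m-1)$, and $\|\nabla N\|^2=m-N^2$. For $F\in C^1(\R)$, integration by parts gives
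\begin{equation}\label{eq:ibp}
\E\Bigl[\frac{m-1}mNF(N)-\Bigl(1-\frac{N^2}m\Bigr)F'(N)\Bigr]
=\frac1m\E\bigl[F(N)\langle\nabla N,\nabla\log h\rangle\bigr].
\end{equation}
The right side is at most $\eta\,\E|F(N)|$ in absolute value. The choice $F=1$ gives the first bound. The choice $F(z)=z$ gives $|\E N^2-1|\le\eta(\E N^2)^{1/2}$, and hence the second. The choice $F(z)=z^3$ gives $\E N^4\le3\E N^2+\eta(\E N^4)^{3/4}$, and hence the third.

If $\eta\to0$, the fourth moments are bounded. Since $m\to\infty$, every weak limit point satisfies $\E[NF(N)]=\E F'(N)$ for all bounded $F\in C^1(\R)$ with bounded derivative. By Stein's characterization \cite{Stein}, only $\mathcal N(0,1)$ has this property.
\end{proof}

Let $\hP_b=\PP_b(\,\cdot\mid S\le s_*)$, with expectation $\hE_b$. Thus $\mathcal D_n=\hE_\beta[\proj_qx]$.

\begin{lemma}[Truncated moments]\label{lem:mom}
Let $b\ge\beta\wedge\beta_n^*$ and $\bar b=b\wedge\beta_n^*$. For every fixed $p\ge1$, we have $\hE_b|S-s_{\bar b}|^p=O(\omega_{\bar b}^p)$ and $\hE_b|\nu(S)/v_{\bar b}-1|^p\to0$. Uniformly in $u$,
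\[
|\hE_bX|\le CLv_{\bar b},\qquad\hE_bX^2\sim v_{\bar b},\qquad\hE_bX^4\le Cv_{\bar b}^2 .
\]
\end{lemma}

\begin{proof}
For $b\le\beta_n^*$, the first bound follows from Lemma~\ref{lem:tilt} and \eqref{eq:half}. It extends to $b>\beta_n^*$ because $\hE_b(s_*-S)^p$ is nonincreasing in $b$. The second claim follows from
\[
\Bigl|\frac{\nu(S)}{v_{\bar b}}-1\Bigr|\le\frac{2|S-s_{\bar b}|}{1-s_{\bar b}^2}\le\frac2{\sqrt m}\,\frac{|S-s_{\bar b}|}{\omega_{\bar b}}.
\]
Since $L^2v_{\bar b}\to0$, all $\hP_b$-moments of $\eta=L\sqrt{\nu(S)}$ tend to $0$. The conditional law of $x$ given $S$ is the same under $\hP_b$ as under $\PP$. Integrating the bounds of Lemma~\ref{lem:ang} gives the remaining claims.
\end{proof}

\subsection{Fluctuations: proofs of Theorems~\ref{thm:outhigh} and~\ref{thm:outlow}}
For $a\in\R^k$, we have $\|\proj_qV_n^\top a\|^2\to a^\top\Sigma a$. By the Cram\'er--Wold device, it suffices to treat $V_n=u^\top$ and $\Sigma=1$. Put
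\[
D=\langle u,\mathcal D_n\rangle,\qquad v=v_{(2\beta)\wedge\beta_n^*},\qquad
R_n=\sum_iw_i(X_i-D)=Z_n\langle u,\mathcal T_n-\mathcal D_n\rangle .
\]
By \eqref{eq:sb}, $v_*\le v\le v_{\beta\wedge\beta_n^*}\le2v$. Lemma~\ref{lem:mom} therefore gives
\begin{equation}\label{eq:D}
\|\mathcal D_n\|\le CLv=o(\sqrt v).
\end{equation}
The variables $U_i=w_i(X_i-D)\mathbf 1_{\{S_i\le s_*\}}$ are i.i.d.\ and centered. Since $w_i\le1$ when $S_i\le s_*$, Lemma~\ref{lem:mom} at $b=2\beta$ gives, uniformly in $u$,
\begin{equation}\label{eq:U}
n\E U_1^2=M_n(2\beta)\,\hE_{2\beta}(X-D)^2\sim M_n(2\beta)v,\qquad
n\E U_1^4\le CM_n(2\beta)v^2 .
\end{equation}

\smallskip\noindent\emph{The case $\tau\le1/2$.}
Lemma~\ref{lem:Z}, applied at $2\beta$, gives $M_n(2\beta)\to\infty$. By \eqref{eq:U}, Lyapunov's condition holds, so $\sum_iU_i/\sqrt{M_n(2\beta)v}\Rightarrow\mathcal N(0,1)$. On $\{S>s_*\}$, Lemma~\ref{lem:ang} gives $\E[X^2\mid S]\le Cv_*$. By \eqref{eq:top}, the keys with $S_i>s_*$ thus contribute $O_\PP(\sqrt v)$ to $R_n$, which is negligible. Since $v\sim v_{2\beta}$ and $Z_n/M_n(\beta)\to1$, Theorem~\ref{thm:outlow}(1) follows.

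\smallskip\noindent\emph{The case $1/2<\tau<\infty$.}
Now $v=v_*$ for large $n$. Fix $K>1$ and put $s^K=Q(K/n)$. Split $R_n=R_n'+R_n''$ according to whether $S_i>s^K$ or $S_i\le s^K$.

By \eqref{eq:local}, $\nu(s^K)/v_*\to1$, and $\nu(S_{(i)})/v_*\to1$ almost surely for each fixed $i$. Condition on $(\Gamma_j)$. By Lemma~\ref{lem:ang}, the variables $X_{(i)}/\sqrt{v_*}$ attached to the ordered scores converge in law to independent standard Gaussians. With \eqref{eq:D} and Lemma~\ref{lem:Z}, this gives, jointly with $(\Gamma_j)$,
\[
R_n'/\sqrt{v_*}\Rightarrow\sum_{\Gamma_i<K}\Gamma_i^{-\tau}\xi_i .
\]
Because $\E U_1=0$,
\[
|\E R_n''|=\bigl|n\E[w(X-D);\,s^K<S\le s_*]\bigr|\le K\bigl(2L\nu(s^K)+|D|\bigr)=o(\sqrt{v_*}).
\]
Next, $M_n(2\beta)$ is bounded since $2\tau>1$. The Cauchy--Schwarz inequality, Lemma~\ref{lem:mom} and \eqref{eq:global} give
\begin{align*}
\operatorname{Var}R_n''&\le M_n(2\beta)\,\hE_{2\beta}\bigl[(X-D)^2;\,S\le s^K\bigr]\\
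&\le Cv_*\Bigl(M_n(2\beta)\int_{\log K}^{\log n}e^{t-2\tau_nG_n(t)}\de t\Bigr)^{1/2}
\le Cv_*K^{-\delta},
\end{align*}
where $C$ and $\delta>0$ do not depend on $K$. The series $\sum_i\Gamma_i^{-\tau}\xi_i$ converges almost surely, because $\sum_i\Gamma_i^{-2\tau}<\infty$. Letting $n\to\infty$ and then $K\to\infty$, we obtain
\[
R_n/\sqrt{v_*}\Rightarrow\sum_{i\ge1}\Gamma_i^{-\tau}\xi_i,
\]
jointly with $(\Gamma_j)$. Now divide by $Z_n$ and use Lemma~\ref{lem:Z}. For $\tau\le1$, this proves Theorem~\ref{thm:outlow}(2). For $1<\tau<\infty$, it proves Theorem~\ref{thm:outhigh}, since $D=o(\sqrt{v_*})$.

\smallskip\noindent\emph{The case $\tau=\infty$.}
As above, $X_{(1)}/\sqrt{v_*}\Rightarrow\mathcal N(0,1)$, and $A_{(1)}\to1$. For the other keys,
\[
\sum_{i\ge2}A_{(i)}|X_{(i)}|\le
e^{-(\beta-2\beta_n^*)(S_{(1)}-S_{(2)})}\;e^{2\beta_n^*(s_*-S_{(1)})}\sum_ie^{2\beta_n^*(S_i-s_*)}|X_i| .
\]
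The first factor tends to $0$, because $\beta_n^*(S_{(1)}-S_{(2)})\to\log(\Gamma_2/\Gamma_1)>0$. The second factor is tight. In the sum, the terms with $S_i\le s_*$ have total mean $M_n(2\beta_n^*)\hE_{2\beta_n^*}|X|=O(\sqrt{v_*})$. The remaining terms contribute $O_\PP(\sqrt{v_*})$, by \eqref{eq:top} at $2\beta_n^*$. This completes the proof of Theorem~\ref{thm:outhigh}.

\smallskip\noindent\emph{The centering for $\tau<1$.}
On $\{S>s_*\}$ we have $|\E[X\mid S]|\le2Lv_*$. By \eqref{eq:untrunc} and \eqref{eq:D},
\[
|\E_\beta X-D|\le CLv/M_n(\beta)=o\bigl(\sqrt v/M_n(\beta)\bigr).
\]
This is negligible under both normalizations in Theorem~\ref{thm:outlow}. \qed

\subsection{Residual dynamics: proof of Theorem~\ref{thm:heat}}
Here $L$ is bounded, so Assumption~\ref{a:global} holds and $|\log\rho_n|\le\pi L$. Proposition~\ref{prop:scale} gives $\beta_n^*\sim m\,n^{2/m}$. We may assume that $\tau_n\to\tau\in[0,\infty]$. Write $\mathbf g=\nabla\log\rho_n(q)$.

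\smallskip\noindent\emph{Step 1: normalization.}
By Proposition~\ref{prop:align}, $\|\att(n)-q\|\to0$ in probability. Hence $q+\gamma(\att(n)-q)=(1+o_\PP(1))q+\gamma\mathcal T_n$, with $\|\mathcal T_n\|=o_\PP(1)$. For $h\perp q$ we have $(q+h)/\|q+h\|=q+h+O(\|h\|^2)$. Therefore
\[
q'-q=\gamma\mathcal T_n+o_\PP(1)\|\mathcal T_n\| .
\]
It suffices to show that $\|\beta\mathcal T_n-\mathbf g\|\to0$ below the threshold and that $\beta\|\mathcal T_n\|\to\infty$ above it.

\smallskip\noindent\emph{Step 2: the drift.}
Suppose that $\tau\le1$. Let $\Pi$ be the projection onto $\{q,\Theta\}^\perp$. In \eqref{eq:ibp} we have $\nabla\log h=\sqrt{1-s^2}\,\Pi\nabla\log\rho_n(x)$ and $\nabla N=\sqrt m\,\Pi u$. Taking $F=1$ gives the exact formula
\[
\mathcal D_n=\frac m{m-1}\,\hE_\beta\bigl[\nu(S)\,\Pi\nabla\log\rho_n(x)\bigr].
\]
The bounds on the derivatives give $\|\Pi\nabla\log\rho_n(x)-\mathbf g\|\le C\|x-q\|+|\langle\mathbf g,\Theta\rangle|$. Both terms tend to $0$ in $L^2(\hP_\beta)$. For the first, use Lemma~\ref{lem:mom} and $s_{\beta\wedge\beta_n^*}\to1$; for the second, use Lemma~\ref{lem:ang}. Also $\beta v_{\beta\wedge\beta_n^*}\to1$, so $\beta\nu(S)\to1$ in $L^2(\hP_\beta)$. Hence
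\begin{equation}\label{eq:drift}
\|\beta\mathcal D_n-\mathbf g\|\to0 .
\end{equation}

\smallskip\noindent\emph{Step 3: the norm of the noise.}
If $\tau\le1$, let $\mathcal E_n=\mathcal T_n-\mathcal D_n$ and $\varepsilon_n=\sqrt{vM_n(2\beta)}/M_n(\beta)$. If $\tau>1$, let $\mathcal E_n=\mathcal T_n$ and $\varepsilon_n=\sqrt{v_*}$. By the preceding subsection and Lemma~\ref{lem:Z}, $\langle u_n,\mathcal E_n\rangle/\varepsilon_n$ has the same atomless limit law along every sequence of unit vectors $u_n\perp q$.

Take an orthonormal basis $e_1,\dots,e_m$ of $q^\perp$. If $\|\mathcal E_n\|\le\delta\sqrt m\,\varepsilon_n$, at least half of the coordinates have modulus at most $2\delta\varepsilon_n$. By Markov's inequality,
\[
\PP\bigl(\|\mathcal E_n\|\le\delta\sqrt m\,\varepsilon_n\bigr)\le2\max_j\PP\bigl(|\langle e_j,\mathcal E_n\rangle|\le2\delta\varepsilon_n\bigr).
\]
The right side vanishes as $n\to\infty$ and then $\delta\to0$. So $\sqrt m\,\varepsilon_n/\|\mathcal E_n\|$ is tight.

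For $\tau\le1$, we also have $\|\mathcal E_n\|=O_\PP(\sqrt m\,\varepsilon_n)$. Indeed, summing \eqref{eq:U} over the basis shows that the keys with $S_i\le s_*$ contribute $O_\PP(\sqrt{mvM_n(2\beta)})$ to $Z_n\mathcal E_n$. The other keys satisfy $\|\proj_qx_i\|^2\le mv_*$, so they contribute $O_\PP(\sqrt{mv})$ by \eqref{eq:top} and \eqref{eq:D}. Finally, $M_n(2\beta)$ is bounded away from $0$ and $Z_n/M_n(\beta)\to1$, by Lemma~\ref{lem:Z}.

In view of \eqref{eq:drift}, it remains to show that $m\beta^2\varepsilon_n^2$ tends to $0$ below the threshold and to $\infty$ above it.

\smallskip\noindent\emph{Step 4: the size of the noise.}
The case $\tau>1$ can occur only above the threshold, and then $m\beta^2v_*\ge m\beta_n^*s_*\to\infty$. Assume from now on that $\tau\le1$.

Let $m\ll b\le\beta_n^*$ and $\theta=b/\beta_n^*$. By \eqref{eq:Mexact} at $z=0$, together with \eqref{eq:ystar} and Lemma~\ref{lem:tilt},
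\[
M_n(b)\asymp\beta_n^*\omega_b\,\frac{f(s_b)}{f(s_*)}\,e^{b(s_b-s_*)}.
\]
Both $s_b$ and $s_*$ tend to $1$. From \eqref{eq:sb},
\[
\beta_n^*\omega_b\asymp\frac{\sqrt m}\theta,\qquad
\frac{1-s_b^2}{1-s_*^2}=\frac{1+o(1)}\theta,\qquad
b(s_b-s_*)=\frac m2(\theta-1)+o(m).
\]
Since $\log\bar\rho$ is bounded, \eqref{eq:f} now gives
\begin{equation}\label{eq:rate}
\log M_n(b)=\frac m2I(\theta)+o(m),\qquad I(\theta)=\theta-1-\log\theta .
\end{equation}
Set $I(\theta)=0$ for $\theta\ge1$. Then \eqref{eq:rate} also holds for $\beta_n^*\le b\le3\beta_n^*$, because there $M_n(b)$ lies between $M_n(3\beta_n^*)\to1/2$ and $M_n(\beta_n^*)$.

We have $I(\theta)-\frac12I(2\theta)=\mathcal I(\theta\wedge1)$. Also $\beta v\asymp1$ and $\log\beta=\log\tau_n+\frac2m\log n+o(m)$. Apply \eqref{eq:rate} at $\beta$ and at $2\beta$, and use \eqref{eq:tauh}. This gives
\[
\log(m\beta^2\varepsilon_n^2)=\log\frac{\tau_n}{\tau_n^{\rm h}}
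+m\bigl(\mathcal I(\tau_n^{\rm h})-\mathcal I(\tau_n\wedge1)\bigr)+o(m).
\]
The function $-\theta\mathcal I'(\theta)=\min\{\frac12,1-\theta\}$ is nonincreasing. Hence $\mathcal I(a\theta)-\mathcal I(\theta)\ge\mathcal I(a)>0$ for $0<a<1$ and $0<\theta\le1$. Since $\tau_n\wedge1\sim\tau_n$, the last display tends to $-\infty$ if $\limsup\tau_n/\tau_n^{\rm h}<1$, and to $+\infty$ if $\liminf\tau_n/\tau_n^{\rm h}>1$. This proves the dichotomy.

\smallskip\noindent\emph{Step 5: the value of the threshold.}
Note that $\mathcal I(1/2)=2/c_0$. If $c<c_0$, then $\tau_n^{\rm h}<1/2$ for large $n$, and \eqref{eq:tauh} has the exact solution
\[
\tau_n^{\rm h}=(2/e)^{m/(m+2)}\,n^{-4/(m(m+2))}.
\]
Multiplying by $\beta_n^*\sim m\,n^{2/m}$ gives (1). If $c\ge c_0$, dividing \eqref{eq:tauh} by $m$ shows first that $\tau_n^{\rm h}$ is bounded away from $0$, and then that $\mathcal I(\tau_n^{\rm h})\to2/c$. This gives (2). \qed

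\begin{thebibliography}{BCL+26}

\bibitem[BBM05]{BBM} G.~Ben Arous, L.~Bogachev and S.~Molchanov.
Limit theorems for sums of random exponentials.
\emph{Probab. Theory Related Fields} 132 (2005), 579--612.

\bibitem[BCL+26]{BCLPR} G.~Bruno, S.~Chen, Z.~Lin, Y.~Polyanskiy and P.~Rigollet.
Scaling limits of long-context transformers. arXiv:2605.08505, 2026.

\bibitem[BKL02]{BKL} A.~Bovier, I.~Kurkova and M.~L\"owe.
Fluctuations of the free energy in the REM and the $p$-spin SK models.
\emph{Ann. Probab.} 30 (2002), 605--651.

\bibitem[BM24]{BM} G.~Biroli and M.~M\'ezard.
Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.

\bibitem[CFJ13]{CFJ} T.~Cai, J.~Fan and T.~Jiang.
Distributions of angles in random packing on spheres.
\emph{J. Mach. Learn. Res.} 14 (2013), 1837--1864.

\bibitem[CLPR26]{CLPR} S.~Chen, Z.~Lin, Y.~Polyanskiy and P.~Rigollet.
Critical attention scaling in long-context transformers. \emph{ICLR}, 2026.

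\bibitem[Der81]{Der} B.~Derrida.
Random-energy model: an exactly solvable model of disordered systems.
\emph{Phys. Rev. B} 24 (1981), 2613--2626.

\bibitem[Dev86]{Dev} L.~Devroye.
\emph{Non-Uniform Random Variate Generation}. Springer, 1986.

\bibitem[dHF06]{dHF} L.~de Haan and A.~Ferreira.
\emph{Extreme Value Theory: An Introduction}. Springer, 2006.

\bibitem[GG25]{GG} A.~Giorlandino and S.~Goldt.
Two failure modes of deep transformers and how to avoid them: a unified theory of signal propagation at initialisation. Preprint, 2025.

\bibitem[HK26]{HK} T.~Hayase and R.~Karakida.
A unified framework for critical scaling of inverse temperature in self-attention. arXiv:2605.12697, 2026.

\bibitem[Kab09]{Kab} Z.~Kabluchko.
Limiting distributions for sums of independent random products. arXiv:0904.4127, 2009.

\bibitem[LM24]{LM} C.~Lucibello and M.~M\'ezard.
Exponential capacity of dense associative memories.
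\emph{Phys. Rev. Lett.} 132 (2024), 077301.

\bibitem[PY97]{PY} J.~Pitman and M.~Yor.
The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator.
\emph{Ann. Probab.} 25 (1997), 855--900.

\bibitem[Rue87]{Rue} D.~Ruelle.
A mathematical reformulation of Derrida's REM and GREM.
\emph{Comm. Math. Phys.} 108 (1987), 225--239.

\bibitem[ST94]{ST} G.~Samorodnitsky and M.~Taqqu.
\emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.

\bibitem[Ste72]{Stein} C.~Stein.
A bound for the error in the normal approximation to the distribution of a sum of dependent random variables.
\emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~2 (1972), 583--602.

\bibitem[Yan26]{Yang} N.~Yang.
Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895, 2026.

\end{thebibliography}
\end{document}
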